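\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left({#1}\right)}
\newcommand{\one}[1]{{\mathbbm{1}}_{{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Cross}{\mathsf{Cross}}
\newcommand{\Swing}{\mathsf{Swing}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\Cov}{\mathsf{Coverage}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{Online conformal prediction with instance-optimal stability}
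\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal methods secure long-run coverage by moving a threshold. We ask how little the threshold can move, and answer without any model for the data. On every sequence, our method moves at most $1+\eps$ times as far, plus a constant, as \emph{any} threshold sequence whose cumulative coverage error stays within a budget $D$, even one chosen in hindsight. It also converges whenever such a sequence does. Its own cumulative error is $O(\eps^{-1}D\log T)$, and we show that no deterministic method can improve this order. For thresholds that depend on $d$ features, we achieve movement within a factor $O(d^2)$ of the hindsight optimum. The optimal error is then of order $D\log T$ for a fixed collection of overlapping groups, and $\sqrt{DT}$ for arbitrary features. As consequences, we find the budget at which total movement becomes finite on I.I.D.\ data, and the mixing rate at which convergence becomes possible on stationary data.
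\end{abstract}

\section{Introduction}

Prediction sets that are correct 90\% of the time can still be of little use if their size swings from one day to the next. This is a real risk in online conformal prediction \citep{gibbs2021}, which obtains coverage on arbitrary data by enlarging the set after each miss and shrinking it after each success. \citet{abb2024} showed that with a constant step size the oscillation never dies out, while suitably decaying step sizes give convergence on I.I.D.\ data and retain a worst-case guarantee. Real time series are neither I.I.D.\ nor adversarial, and those authors left open how the step size should adapt to the data, and what happens on stationary or slowly moving series.

We address these questions one sequence at a time. Let $(X_t,Y_t)$, $t=1,2,\dots$, be the data, let $s_t$ be score functions with values in $(0,1]$, and write $S_t=s_t(X_t,Y_t)$. A threshold $q_t$ defines the set $\cC_t(x)=\{y:s_t(x,y)\le q_t\}$. Put
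\[
g_t(q)=\one{S_t>q}-\alpha,\qquad E_t=\sum_{r=1}^t g_r(q_r),
\]
so that $|E_t|/t$ is the distance between the long-run coverage and its target $1-\alpha\in(0,1)$. Fix a nondecreasing \emph{budget} $D_t\geq1$. We call a threshold sequence $u$ \emph{valid} through time $T$ if
\begin{equation}\label{eq:valid}
\Big|\sum_{r=1}^t g_r(u_r)\Big|\le D_t
\end{equation}
for all $t\le T$. The sequence $u$ may depend on all the data, including the future. With the convention that every sequence starts from $u_0=0$, define
\[
\Move_T(u)=\sum_{t=1}^T|u_t-u_{t-1}|,\qquad \Opt_T=\inf\{\Move_T(u):u\textnormal{ is valid through time }T\}.
\]
Thus $\Opt_T$ is the instability that the data force on any method that meets the budget. Our results are as follows.
\begin{enumerate}
\item \textbf{Coverage and stability on every sequence (Theorem~\ref{thm:main}):} For any $\eps\in(0,1]$, a simple online method satisfies
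\begin{equation}\label{eq:preview}
|E_T|\le \frac{50\,D_T\log(2T)}{\eps}\qquad\textnormal{and}\qquad \Move_T(q)\le(1+\eps)\,\Opt_T+7
\end{equation}
for all data and all $T$. Its threshold converges whenever some valid sequence does.
\item \textbf{Groups and features (Theorem~\ref{thm:features}):} When coverage is required along $d$ features, movement at most $78d^2\,\Opt_T+1$ is achievable. For a constant budget $D$, the error is $O(D\log T)$ for a fixed collection of overlapping groups, and $O(\sqrt{DT}+D\log T)$ for arbitrary features.
\item \textbf{Matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:lower2}):} The enlargements of the budget to $\eps^{-1}D\log T$ and to $\sqrt{DT}$ are both necessary for deterministic methods.
\end{enumerate}
For comparison, the update $q_{t+1}=q_t+\eta_tg_t(q_t)$ with $\eta_t=t^{-\beta}$, $\beta<1$, has error $O(T^\beta)$ and moves a distance of order $T^{1-\beta}$ on \emph{every} sequence, including those on which a constant threshold is valid.

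\subsection{Method and Setup}\label{sec:method}

Our method keeps an \emph{anchor} $y\in[0,1]$, a \emph{credit} $h>0$, a \emph{weight function} $w:[0,1)\to(0,\infty)$ and a counter $k$. Initially $y=0$, $h=1$, $w\equiv1$ and $k=1$. At time $t$, let $\sigma_t=+1$ if $E_{t-1}\ge0$ and $\sigma_t=-1$ otherwise. Starting at $y$, travel in direction $\sigma_t$ until the traversed interval $J$ satisfies
\[
\int_J w(x)\,\mathrm{d}x=h,
\]
or until reaching the end of $[0,1]$. The point reached is the threshold $q_t$. We take $J$ closed on the left and open on the right.

Let $t_0$ be the last round after which the state changed (initially $0$). After observing $g_t(q_t)$, apply the first rule whose condition holds. If neither holds, change nothing.
\begin{itemize}
\item \textbf{Retreat,} if $\sigma_{t+1}\ne\sigma_t$. Multiply $w$ by $3/2$ on $J$, increase $k$ by one, and set $h\leftarrow h/2+k^{-2}$.
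\item \textbf{Advance,} if $\sigma_t(E_t-E_{t_0})>2D_t$. Multiply $w$ by $1-\eps/6$ on $J$, and set $y\leftarrow q_t$ and $h\leftarrow(1+\eps/6)h$.
\end{itemize}
The credit plays the role of a step size. An advance proves that every valid sequence has gone past $q_t$, so the anchor makes only moves that are unavoidable. Each such move earns a little credit, and the credit pays for the moves that are later undone. The weights discourage repeated wasted moves over the same levels.

We study two settings. In both, the data and score functions are arbitrary.
\begin{setting}[A single threshold]\label{set:one}
The method chooses $q_t$ from the past, and validity is defined by~\eqref{eq:valid}.
\end{setting}
\begin{setting}[Feature-dependent thresholds]\label{set:two}
Each round has a feature vector $\phi_t=\phi(X_t)\in\R^d$ with $1/\kappa\le\|\phi_t\|\le1$. The method chooses $\theta_t\in\R^d$ and uses the threshold $\frac12+\ip{\theta_t}{\phi_t}$. We put
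\[
g_t(\theta)=\big(\one{S_t>1/2+\ip{\theta}{\phi_t}}-\alpha\big)\phi_t,
\]
and define $E_t$, validity, $\Move_T$ and $\Opt_T$ as before, for sequences in $\R^d$ with the Euclidean norm.
\end{setting}
\noindent If $\sqrt d\,\phi_t$ records membership in $d$ possibly overlapping groups, then a bound on $\|E_t\|$ controls long-run coverage within every group.

\subsection{Related work}

The adversarial formulation is due to \citet{gibbs2021}. The direct threshold update is studied by \citet{pid2023}, and its extension to other risks by \citet{feldman2023}. Adaptive step sizes have been derived from expert aggregation, strongly adaptive learning and betting \citep{zaffran2022,gibbs2024,bhatnagar2023,podkopaev2024,liu2026}. The guarantees there concern coverage and regret, and do not compare movement with the least that the data allow.

Simultaneous adversarial and stochastic guarantees of the kind introduced by \citet{abb2024} were extended by \citet{areces2025}. Recently, \citet{gui2026} and \citet{liang2026b} determined the optimal tradeoff between worst-case long-run coverage and instantaneous coverage on I.I.D.\ data, and \citet{liang2026a} obtained minimax rates for independent data with drift. These results are optimal over a class of distributions, whereas ours hold on each sequence. The closest work in spirit is that of \citet{srinivas2025}, who compares the \emph{length} of online intervals with that of the best \emph{fixed} interval in hindsight. That paper also finds an unavoidable logarithmic factor, and our Theorem~\ref{thm:lower} likewise uses geometrically growing scales. Online coverage over groups is studied by \citet{bastani2022} and \citet{ramalingam2025}, and is an instance of gradient equilibrium \citep{geq2025}.

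Competitive movement is the subject of convex body chasing \citep{argue2020,sellke2020}, including versions with relaxed constraints \citep{bhattacharya2023} and with a known linear long-term constraint \citep{lechowicz2024}. Constraint~\eqref{eq:valid} is of a different kind: it is revealed online, is not convex, and couples all rounds. Theorem~\ref{thm:features} reduces it to two chasing problems, using both Sellke's theorem and his functional Steiner point. Our hyperbolic cosine potential descends from \citet{spencer1977}. Shrinking a step after a reversal goes back to \citet{kesten1958}. The procedure of \citet{taylor1967} holds a level until a count test fails and then halves or doubles the step, much as ours does. Minimizing variation subject to bounds on cumulative residuals, offline, is the idea behind the taut string \citep{davies2001}.

\subsection{Our contribution}

To our knowledge, these are the first guarantees that compare the stability of an online conformal method with that of all valid threshold sequences on the same data. We also determine, for a single threshold and for features, how much coverage this comparison costs. The guarantees turn questions about time series into questions of existence: to show that the method converges or moves little under some model, it is enough to exhibit one valid sequence that does, and that sequence may use the true distribution or the future. Section~\ref{sec:stochastic} applies our results to I.I.D., stationary and slowly moving data.

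\section{Main results in the adversarial setting}

\subsection{A single threshold}

The movement bound in~\eqref{eq:preview} follows from a comparison made level by level. Let $\Cross_T(u,x)$ be the number of $t\le T$ with $\one{u_t>x}\ne\one{u_{t-1}>x}$, so that $\Move_T(u)=\int_\R\Cross_T(u,x)\,\mathrm{d}x$.

\begin{theorem}\label{thm:main}
In Setting~\ref{set:one}, fix $\eps\in(0,1]$ and a nondecreasing budget $D_t\ge1$.

Then the method of Section~\ref{sec:method} has the following properties on every data sequence.
\begin{enumerate}
\item[(a)] For all $T\geq 1$, $|E_T|\le50\eps^{-1}D_T\log(2T)$.
\item[(b)] For all $T\geq1$ and every $u$ that is valid through time $T$,
\[
\int_0^1\exp\left\{\frac{\Cross_T(q,x)-(1+\eps)\Cross_T(u,x)}{5}\right\}\mathrm{d}x\le4.
\]
In particular, $\Move_T(q)\le(1+\eps)\Opt_T+7$.
\item[(c)] If some convergent sequence $u$ satisfies~\eqref{eq:valid} for all large $t$, then $q_t$ converges.
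\end{enumerate}
\end{theorem}

The method needs no horizon and sees only whether each label was covered. The proof uses only that $g_t:[0,1]\to[-1,1]$ is nonincreasing with $g_t(0)\ge0\ge g_t(1)$, so the theorem also applies to online control of any bounded monotone risk.

The method is allowed a larger error than the sequences it competes with. Our next result shows that this cannot be avoided.

\begin{theorem}\label{thm:lower}
In Setting~\ref{set:one}, let $D_t\equiv D\ge4$, $\rho>1$ and $A\ge0$. Suppose a deterministic online method, which may know $T$ and observe past scores, satisfies $\max_{t\le T}|E_t|\le D'$ and $\Move_T(q)\le\rho\,\Opt_T+A$ on every sequence.

Then, for a constant $c>0$ depending only on $\alpha,\rho,A$,
\[
D'\ge\frac{(1-\alpha)D}{8\log\rho}\,\log\frac{cT}{D+D'}.
\]
\end{theorem}

Taking $\rho=1+\eps$ and $D\le T^\beta$ with $\beta<1$ gives $D'\gtrsim\eps^{-1}D\log T$ for large $T$. So Theorem~\ref{thm:main} has the right dependence on $D$, $T$ and $\eps$, and no constant ratio removes the logarithm.

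Controlling crossings also controls the criterion of \citet{gui2026}, the number of rounds on which a method disagrees with an oracle threshold $x$. Write $\Dis_T(u,x)=\sum_{t\le T}|g_t(u_t)-g_t(x)|$.

\begin{corollary}\label{cor:dis}
Run the method with $\eps=1$ and constant budget $2D$. Then, for every data sequence, every $x\in[0,1]$ and every $u$ that is valid for the budget $D$,
\[
\Dis_T(q,x)\le C\log(2T)\,\big\{\Dis_T(u,x)+D\log(2T)+n_T(x)\big\},
\]
where $C$ is universal and $n_T(x)$ counts the $t\le T$ with $|S_t-x|\le1/T$.
\end{corollary}

\subsection{Groups and features}

With overlapping groups there is no ordering of the parameters, and correcting one group disturbs the others. A different method, built in Section~\ref{sec:proof_features}, handles this case.

\begin{theorem}\label{thm:features}
In Setting~\ref{set:two}, fix a horizon $T$ and a constant budget $D$ with $d\le D\le T$.

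Then, in each case below, there is a deterministic method that chooses $\theta_t$ from past scores and features and satisfies, on every sequence,
\[
\Move_T(\theta)\le78d^2\,\Opt_T+1
\]
together with the stated error bound, where $C$ is universal.
\begin{enumerate}
\item[(a)] For arbitrary features, $\max_{t\le T}\|E_t\|\le C\big(\sqrt{DT}+D\log(2\kappa T)\big)$.
\item[(b)] Suppose the features lie in a known set $\cA$ of $n$ vectors spanning $\R^d$. Enlarge $\kappa$ if needed so that $\|Q^{-1}\|_{\mathrm{op}}\le\kappa$ for every invertible $d\times d$ matrix $Q$ with columns in $\cA$. Then $\max_{t\le T}\|E_t\|\le Cn\kappa D\log(2n\kappa T)$.
\end{enumerate}
\end{theorem}

Part (b) covers any fixed collection of groups. The factor $n\kappa$ depends only on how the groups overlap, although it can be exponential in $d$ or larger. The order $D\log T$ cannot be improved, since Theorem~\ref{thm:lower} is the case of one group. The larger error in part (a) is also necessary, already in the plane.

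\begin{theorem}\label{thm:lower2}
There is a constant $C_\alpha$ with the following property. In Setting~\ref{set:two} with $d=2$ and unit-norm features, let $B\ge1$ and $D_t\equiv D\ge C_\alpha B$. Suppose a deterministic online method, which may see $\phi_t$ before choosing $\theta_t$, satisfies $\max_{t\le T}\|E_t\|\le D'$ on every sequence, and $\Move_T(\theta)\le B$ whenever $\Opt_T\le1/4$.

Then
\[
D+D'\ge\sqrt{\frac{DT}{C_\alpha B}}.
\]
\end{theorem}

A method with $\Move_T(\theta)\le\rho\,\Opt_T+A$ meets this hypothesis with $B=\rho+A$.

\section{Results for I.I.D.\ and dependent data}\label{sec:stochastic}

We now run the method of Section~\ref{sec:method}, with any fixed $\eps$, on random data. When the scores share a distribution, write $\Cov(q)=\PP{S_1\le q}$. For I.I.D.\ scores, $\Cov(q_t)$ is the instantaneous coverage of $\cC_t$.

\subsection{I.I.D.\ scores}

\begin{proposition}\label{prop:iid}
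Let the scores be I.I.D.\ with a bounded density, and let $D_t=t^\beta$ with $\beta\in(0,1)$. Then
\[
\EE{\sum_{t=1}^T\big|\Cov(q_t)-\Cov(q_{t-1})\big|}=O\Big(\sum_{t=1}^Tt^{-3\beta}\Big).
\]
If $\beta\le1/3$, the same expectation is at least of this order for every valid sequence, even one chosen in hindsight.
\end{proposition}

There is therefore a transition at $\beta=1/3$. Above it, all fluctuations of the instantaneous coverage, over all time, add up to a finite number. With a step size $t^{-\beta}$, $\beta<1$, the threshold always travels an infinite distance.

For these data, if $q^*$ is a $(1-\alpha)$-quantile then $\EE{\Dis_T(q,q^*)}=\sum_{t\le T}\mathbb{E}|\Cov(q_t)-(1-\alpha)|$. Corollary~\ref{cor:dis} bounds this by $O((T/D+D)\log^2T)$; see Appendix~\ref{app:cor}. For $D=T^\beta$ with $\beta\le1/2$, this recovers the optimal exponent $1-\beta$ of \citet{gui2026}, with extra logarithmic factors.

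\subsection{Stationary and slowly moving scores}

Let $\mathrm{mix}(k)$ be the coefficient of absolute regularity ($\beta$-mixing) of a stationary sequence at lag $k$. We say the quantile $q^*$ is unique if $\Cov(q)<1-\alpha$ for $q<q^*$ and $\Cov(q)>1-\alpha$ for $q>q^*$.

\begin{proposition}\label{prop:stationary}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] Let $D_t=t^\beta$ with $\frac1{1+\gamma}<\beta<1$. For every stationary score sequence with $\mathrm{mix}(k)=O(k^{-\gamma})$ and a unique quantile, $q_t\to q^*$ almost surely.
\item[(b)] For every budget $D_t=o(t)$ there is a stationary score sequence, with uniform marginals and $\mathrm{mix}(k)\to0$, on which almost surely no threshold sequence with cumulative error $O(D_t)$ converges. If $D_t=t^\beta$ with $\beta\le\frac1{1+\gamma}$, we can take $\mathrm{mix}(k)=O(k^{-\gamma})$.
\end{enumerate}
\end{proposition}

By part (b), the almost sure convergence proved by \citet{abb2024} for step sizes $t^{-\beta}$, $\beta\in(1/2,1)$, does not extend to all stationary ergodic series. The same obstacle faces every method that has a worst-case rate of long-run coverage.

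Our last result allows any dependence and any online training of the scores.

\begin{corollary}\label{cor:drift}
Let $S_t$ be adapted to a filtration $\mathcal F_t$, and let $q_t^*$ be predictable with $\PP{S_t>q_t^*\mid\mathcal F_{t-1}}=\alpha$. Take $D_t=\sqrt{t\log(2t/\delta)}$ with $0<\delta\le1/2$. Then, with probability at least $1-\delta$,
\[
\Move_T(q)\le(1+\eps)\Move_T(q^*)+7\quad\textnormal{for all }T.
\]
Moreover, almost surely, if $q_t^*$ converges then so does $q_t$.
\end{corollary}

\section{Proofs}

This section proves Theorems~\ref{thm:main}--\ref{thm:lower2}. The corollaries and propositions are proved in the Appendix.

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that at all times
\begin{equation}\label{eq:invariant}
h+\int_0^1w(x)\,\mathrm{d}x\le1+\sum_{j\le k}j^{-2}<3.
\end{equation}
This holds initially. A retreat adds at most $h/2$ to the integral, removes $h/2$ from the credit, and adds the new term $k^{-2}$. An advance cannot occur while $q_t$ is the endpoint of $[0,1]$ in direction $\sigma_t$, because $\sigma_tg_t\le0$ there. So at an advance $\int_Jw=h$, and the amount $\eps h/6$ passes from the integral to the credit. This proves~\eqref{eq:invariant}.

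\paragraph{Coverage.} Consider the rounds from the last retreat before round $T$ (or from the start) up to round $T$. They share one direction $\sigma$. They begin with $|E|\le1$ and $h\ge k^{-2}\ge T^{-2}$. By~\eqref{eq:invariant}, they contain at most $\log(3T^2)/\log(1+\eps/6)\le7\eps^{-1}\log(3T^2)$ advances. Between changes of state, $\sigma E$ rises by at most $2D_T+1\le3D_T$. Hence
\[
-1\le\sigma E_T\le1+3D_T\big(1+7\eps^{-1}\log(3T^2)\big)\le25\eps^{-1}D_T\log(3T^2),
\]
which gives (a).

\paragraph{Unavoidable crossings.} For $x\in[0,1)$, let $\Swing_T(x)$ be the largest number of disjoint time intervals $I_1<I_2<\cdots$ in $\{1,\dots,T\}$ such that
\[
(-1)^{j-1}\sum_{t\in I_j}g_t(x)>2D_{\max I_j}\quad\textnormal{for each }j.
\]
If $u$ is valid then $|\sum_{t\in I_j}g_t(u_t)|\le2D_{\max I_j}$. Since $g_t$ is nonincreasing, $I_j$ contains a time with $u_t>x$ when $j$ is odd, and a time with $u_t<x$ when $j$ is even. As $u_0=0$,
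\begin{equation}\label{eq:swing_cross}
\Swing_T(x)\le\Cross_T(u,x).
\end{equation}

\paragraph{Crossings of the method.} Let $a(x)$ and $r(x)$ count the advances and retreats through round $T$ whose interval $J$ contains $x$. These advances are exactly the times at which $\one{y>x}$ changes, so they alternate in direction, starting upward. Before an upward one, the threshold was held at some $q>x$ throughout $(t_0,t]$, and so
\[
\sum_{t_0<i\le t}g_i(x)\ge\sum_{t_0<i\le t}g_i(q)>2D_t.
\]
Before a downward one it was held at some $q\le x$, and the sum is below $-2D_t$. These time intervals are disjoint, so $a(x)\le\Swing_T(x)$.

Now insert a visit to the anchor into the path of $q$ after each retreat. This cannot decrease the number of crossings. The new path traverses each interval $J$ once, and once more if it ends in a retreat. At most one $J$ is unresolved at time $T$. Therefore
\[
\Cross_T(q,x)\le a(x)+2r(x)+1.
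\]
By convexity, $1-\eps/6\ge(2/3)^{\eps/2}$ for $\eps\in[0,1]$. Writing $Z(x)=\Cross_T(q,x)-(1+\eps)\Swing_T(x)$, the weights after round $T$ thus satisfy
\[
w(x)=(3/2)^{r(x)}(1-\eps/6)^{a(x)}\ge(3/2)^{(2r(x)-\eps a(x))/2}\ge(3/2)^{(Z(x)-1)/2}.
\]
Since $\frac12\log\frac32>\frac15$, we have $e^{(Z-1)/5}\le w^p$ for some $p\in(0,1)$. Jensen's inequality and~\eqref{eq:invariant} give
\begin{equation}\label{eq:master}
\int_0^1\exp\left\{\frac{\Cross_T(q,x)-(1+\eps)\Swing_T(x)}5\right\}\mathrm{d}x\le3e^{1/5}\le4.
\end{equation}
With~\eqref{eq:swing_cross}, this proves the first claim in (b). The second follows from Jensen's inequality and $5\log4<7$.

\paragraph{Convergence.} Suppose $\sup_T\Swing_T(x)<\infty$ for almost every $x$. By~\eqref{eq:master} and Fatou's lemma, $q$ crosses almost every level finitely often. A bounded sequence that does not converge crosses a whole interval of levels infinitely often, so
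\begin{equation}\label{eq:criterion}
\sup_T\Swing_T(x)<\infty\textnormal{ for almost every }x\quad\Longrightarrow\quad q_t\textnormal{ converges.}
\end{equation}
Under the assumption of (c), let $x\ne\lim u_t$. After some time, $u$ satisfies~\eqref{eq:valid} and stays on one side of $x$. By the argument for~\eqref{eq:swing_cross}, all later intervals $I_j$ have indices of the same parity, so there is at most one. Hence~\eqref{eq:criterion} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Set $b=\lfloor D\rfloor-1\ge D/2$ and $m=\lfloor2D'/((1-\alpha)b)\rfloor+1$. Let $\delta_0=0$ and $\delta_j=\rho^{2(j-m)}/2$ for $1\le j\le m$. The scores alternate between two kinds of phase.
\begin{itemize}
\item A \emph{rest} consists of $\lfloor(2D'+D)/\alpha\rfloor+1$ scores equal to $\frac12$. Covering all of them would lower $E$ by more than $2D'$, so $q_t<\frac12$ at some time in every rest.
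\item A \emph{climb} presents $b$ scores equal to $\frac12+\delta_1$, then $b$ equal to $\frac12+\delta_2$, and so on. It stops just before the first round on which the method would cover. This happens in some block $j\le m$, because $mb$ misses would raise $E$ by more than $2D'$.
\end{itemize}
A climb and a rest together take at most $\ell=3(D+D')/(\alpha(1-\alpha))$ rounds. Begin with a rest, append climb--rest pairs while $\ell$ rounds remain, and fill the remainder with the score $\frac12$. There are $N\ge T/\ell-2$ pairs. If their climbs stop in blocks $j_1,\dots,j_N$, then
\[
\Move_T(q)\ge M:=\sum_{i=1}^N2\delta_{j_i}\ge N\rho^{-2(m-1)}.
\]

We now build a valid $u$. Fix a small $\tau>0$. In the unfinished last block of each climb, $u$ stays still. On every other round it takes $u_t=S_t$ (a cover) if its cumulative error is positive, and $u_t=S_t-\tau$ (a miss) otherwise. This rule keeps the error in $[-1,1]$ once it is there. An unfinished block raises the error to at most $1+b\le D$, and the next rest returns it to $[-1,1]$. So $u$ is valid. Letting $\tau\to0$,
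\[
\Opt_T\le\tfrac12+\sum_{i=1}^N2\delta_{j_i-1}\le\tfrac12+M/\rho^2.
\]
The assumed movement bound now gives $M\le C':=\rho(\rho/2+A)/(\rho-1)$. Hence $T/\ell\le(2+C')\rho^{2(m-1)}$. Take logarithms and use $m-1\le4D'/((1-\alpha)D)$. \qed

\subsection{Proof of Theorem~\ref{thm:features}}\label{sec:proof_features}

We use two known results. The first is Theorem 1.1 of \citet{sellke2020}.

\begin{lemma}[Convex body chasing]\label{lem:chase}
There is a deterministic rule that, given nonempty compact convex sets $K_1,K_2,\dots\subset\R^d$ one at a time, chooses $x_t\in K_t$ so that $\Move_T(x)\le d\,\Move_T(x')$ for every sequence $x'$ with $x_t'\in K_t$. Both sequences start at the origin.
\end{lemma}

The second is the rounding argument of \citet{barany1981}, which we recall.

\begin{lemma}[Rounding]\label{lem:round}
Let $\phi_t\in\R^d$ with $\|\phi_t\|\le1$, and $p_t\in[0,1]$, for $t\le T$. There are $\hat p_t\in\{0,1\}$, equal to $p_t$ whenever $p_t\in\{0,1\}$, such that $\|\sum_{r\le t}(\hat p_r-p_r)\phi_r\|\le d$ for all $t\le T$.
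\end{lemma}
\begin{proof}
Add the coefficients one at a time. Whenever more than $d$ are fractional, their vectors are linearly dependent, so we can vary them within $[0,1]$ without changing the weighted sum until one becomes an integer. Never alter an integer coefficient, and round arbitrarily at the end. After step $t$ the first $t$ terms have their original sum, and at most $d$ of them change later.
\end{proof}

Apply Lemma~\ref{lem:round} with $p_t=\alpha$, and set $u_t=(1-2\hat p_t)\phi_t/(2\|\phi_t\|^2)$. This gives the threshold $1-\hat p_t$, which misses exactly when $\hat p_t=1$. Since $D\ge d$,
\begin{equation}\label{eq:exists}
\textnormal{there is always a valid $u$ with }\Move_T(u)\le\kappa T.
\end{equation}

Now fix any valid $u$, and write $P=\Move_T(u)$ and $H_t=\sum_{r\le t}g_r(u_r)$. Our method plays $\theta_t=y_{t-1}+z_{t-1}$, an anchor plus a correction. For each part we describe an ideal choice that depends on $u$ only through $H_t$. We do not know $H_t$, but we know that $\|H_t\|\le D$. So we form the convex hull of the choices for all possible values, and chase it with Lemma~\ref{lem:chase}. The resulting method does not depend on $u$.

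\paragraph{Step 1: the anchor.} Let $f_t(x)\ge0$ be the quantile loss $\max\{(1-\alpha)v,-\alpha v\}$ evaluated at $v=S_t-\frac12-\ip{x}{\phi_t}$. It is convex, and $-g_t(x)$ is a subgradient at $x$. Therefore
\[
b_t(x)=f_t(x)-f_t(u_t)+\ip{g_t(u_t)}{x-u_t}
\]
is convex, nonnegative and $1$-Lipschitz, with $b_t(u_t)=0$. Put $L=6dD$. For $\|p\|<L$, define $V_0(p)=0$ and
\[
V_t(p)=\min_{x_1,\dots,x_t}\Big\{\sum_{r\le t}f_r(x_r)+L\,\Move_t(x)+\ip{p}{x_t}\Big\}.
\]
The minimum is attained because the objective is coercive. The function $V_t$ is finite and concave, hence locally Lipschitz. The endpoint $x_t$ of any minimizer is a supergradient, so it equals $\nabla V_t(p)$ for almost every $p$. Writing $\avg$ for a uniform average, define
\[
m_t(H)=\avg_{\|p-H\|\le2dD}\nabla V_t(p),\qquad K_t=\conv\{m_t(H):\|H\|\le D\}.
\]
The point $m_t(H)$ is a recentered functional Steiner point, and is continuous in $H$. Let $y_0=0$, and let $y_t\in K_t$ be chosen by Lemma~\ref{lem:chase}.

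\begin{lemma}\label{lem:anchor}
We have $\Move_T(y)\le6d^2P$ and $\sum_{t\le T}b_t(y_{t-1})\le36dDP$.
\end{lemma}
\begin{proof}
For $\|p\|\le4dD$, let $U_t(p)=V_t(p+H_t)-\sum_{r\le t}\{f_r(u_r)+\ip{g_r(u_r)}{u_r}\}$. Summation by parts gives
\[
\ip{H_t}{x_t}-\sum_{r\le t}\ip{g_r(u_r)}{x_r}=\sum_{r\le t}\ip{H_{r-1}}{x_r-x_{r-1}},
\]
and therefore
\[
U_t(p)=\min_{x_1,\dots,x_t}\sum_{r\le t}\Big\{b_r(x_r)+L\|x_r-x_{r-1}\|+\ip{p+H_{r-1}}{x_r-x_{r-1}}\Big\}.
\]
Since $\|p+H_{r-1}\|\le5dD<L$, the $r$th summand is at least $b_r(x_r)$. Dropping the last summand of a minimizer, and separately taking $x=u$, we obtain
\begin{equation}\label{eq:U}
U_t(p)-U_{t-1}(p)\ge b_t(\nabla U_t(p))\ge0,\qquad U_T(p)\le11dDP,\qquad U_0=0.
\end{equation}
The first inequality holds for almost every $p$, and $U_t\geq U_{t-1}$ holds for all $p$. By the divergence theorem,
\[
m_t(H_t)=\avg_{\|p\|\le2dD}\nabla U_t(p)=\frac1{2D}\avg_{\|\omega\|=1}U_t(2dD\omega)\,\omega.
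\]
By~\eqref{eq:U}, the sequence $m_t(H_t)\in K_t$ moves at most $5.5dP$. Lemma~\ref{lem:chase} gives the first claim.

For $\|H\|\le D$, the point $m_t(H)$ is the average of $\nabla U_t$ over the ball of radius $2dD$ about $H-H_t$. That ball lies in the centered ball of radius $2(d+1)D$, whose volume is larger by a factor of at most $e$. By Jensen's inequality and~\eqref{eq:U},
\[
b_t(m_t(H))\le e\avg_{\|p\|\le2(d+1)D}\{U_t(p)-U_{t-1}(p)\}.
\]
By convexity, the same bound holds for $b_t(y_t)$. Summing gives $\sum_tb_t(y_t)\le11e\,dDP\le30dDP$. Finally, $b_t(y_{t-1})\le b_t(y_t)+\|y_t-y_{t-1}\|$ and $d\le D$.
\end{proof}

\paragraph{Step 2: a potential for the correction.} The correction will be the gradient of a potential. We need the decrease of the potential to pay for the movement of its gradient, even if the gradient is evaluated at the wrong point.

\begin{lemma}\label{lem:potential}
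In each case of Theorem~\ref{thm:features}, there are smooth functions $\Phi_t:\R^d\to[0,\infty)$ and a number $\tau\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] $\nabla\Phi_0(0)=0$ and $\Phi_0(0)+T\tau\le1$.
\item[(ii)] Let $F\in\R^d$, let $\delta\in\{0,\pm\phi\}$ for an allowed feature $\phi$, and let $z\in\conv\{\nabla\Phi_{t-1}(F+H):\|H\|\le2D\}$. Then
\[
\Phi_t(F+\delta)-\Phi_{t-1}(F)+D\|\nabla\Phi_t(F+\delta)-\nabla\Phi_{t-1}(F)\|\le2\ip{\delta}{z}_++\tau.
\]
\item[(iii)] If $t\le T$ and $\Phi_t(F)\le73\kappa T^3$, then $\|F\|$ satisfies the error bound of the theorem.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{t-1}$. In both cases we will find numbers $s$ and $c$ with
\begin{equation}\label{eq:close}
|\ip{\delta}{\nabla\Phi(F+H)}-s|\le c/9\quad\textnormal{whenever }\|H\|\le2D.
\end{equation}
Then $\Phi(F+\delta)-\Phi(F)\le s+c/9$ and $s_+\le\ip{\delta}{z}_++c/9$. Since $s=2s_+-|s|$, this implies
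\begin{equation}\label{eq:drop}
\Phi(F+\delta)-\Phi(F)\le2\ip{\delta}{z}_+-|s|+c/3.
\end{equation}
We will repeatedly use $e^{1/10}\le10/9$.

\emph{Case (a).} Let $R=10\sqrt{DT}$, $N(F)=\sqrt{\|F\|^2+R^2}$, $\tau=0$, and
\[
\Phi_t(F)=(1-1/R)^t\exp\Big\{\frac{N(F)-R}{20D}\Big\}.
\]
Property (i) is immediate. For (iii),
\[
\|F\|\le N(F)\le R+20D\{2T/R+\log\Phi_t(F)\}\le14\sqrt{DT}+20D\log(73\kappa T^3).
\]

For (ii), note that $\|\nabla N\|\le1$, $\|\nabla^2N\|_{\mathrm{op}}\le1/R$ and $\nabla\Phi=\Phi\nabla N/(20D)$. Put $v=\Phi(F)/(20D)$ and $r=\ip{\delta}{\nabla N(F)}$. A shift of length at most $2D$ changes $\log\Phi$ by at most $1/10$, and $\ip{\delta}{\nabla N}$ by at most $2D/R$. So~\eqref{eq:close} holds with $s=vr$ and $c=v(|r|+20D/R)$. On the segment from $F$ to $F+\delta$,
\[
D\|\nabla^2\Phi\,\delta\|\le\frac{10}{9}vD\Big(\frac{|r|+1/R}{20D}+\frac1R\Big)\le\frac{v|r|}{18}+\frac{7vD}{6R}.
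\]
Adding this to~\eqref{eq:drop}, the left side of (ii), with $\Phi$ in place of $\Phi_t$, is at most $2\ip{\delta}{z}_++8vD/R$. Passing from $\Phi$ to $\Phi_t$ lowers the first term by $\Phi(F+\delta)/R\ge18vD/R$, and raises the gradient term by at most one twentieth of that amount. This proves (ii).

\emph{Case (b).} Let $\Lambda=20\kappa D$ and $\tau=1/(T+n\Lambda)$. For all $t$, take
\[
\Phi_t(F)=\Phi(F)=\min\Big\{\tau\Lambda\sum_{a\in\cA}\cosh\xi_a\ :\ \Lambda\sum_{a\in\cA}\xi_aa=F\Big\}.
\]
This function is even and $\Phi(0)=n\tau\Lambda$, which gives (i). Let $\xi(F)$ be the unique minimizer. Then $\|F\|\le n\Lambda\max_a|\xi_a|\le n\Lambda\log\{2\Phi(F)/(\tau\Lambda)\}$, which gives (iii).

The Lagrange multiplier $\lambda$ satisfies $\ip{\lambda}{a}=\tau\sinh\xi_a$ for all $a$, so $F=\Lambda\sum_aa\sinh^{-1}(\ip{\lambda}{a}/\tau)$. The Jacobian of this map is $\Lambda M$, where
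\[
M=\sum_{a\in\cA}aa^\top/c_a,\qquad c_a=\tau\cosh\xi_a.
\]
As $M$ is positive definite, $\lambda$ is a smooth function of $F$, with $\nabla\Phi=\lambda$ and $\nabla^2\Phi=M^{-1}/\Lambda$.

The vector $M^{-1}a/c_a$ is the least squares solution of the system $\ip{x}{a'}=\one{a'=a}$, $a'\in\cA$, with weights $1/c_{a'}$. For any positive weights, the least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems \citep{bental1990}. Each of those has norm at most $\kappa$. Hence
\[
\|\nabla^2\Phi\,a\|\le\frac{c_a}{20D},\qquad\|\nabla\xi_a\|=\frac{\|\nabla^2\Phi\,a\|}{c_a}\le\frac1{20D}.
\]
Property (ii) is trivial for $\delta=0$, so let $\delta=\pm a$. A shift of length at most $2D$ changes $\xi_a$ by at most $1/10$. So~\eqref{eq:close} holds with $s=\pm\tau\sinh\xi_a(F)$ and $c=c_a(F)$, and the gradient term in (ii) is at most $c/18$. Since $|s|\ge c-\tau$, property (ii) follows from~\eqref{eq:drop}.
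\end{proof}

\paragraph{Step 3: combining the parts.} Let $z_0=0$, and use Lemma~\ref{lem:chase} to choose
\[
z_t\in\conv\{\nabla\Phi_t(E_t-H):\|H\|\le D\}.
\]
Put $F_t=E_t-H_t$. The ideal correction $z_t^*=\nabla\Phi_t(F_t)$ lies in the same set, and $z_0^*=0$. Let $\delta_t=F_t-F_{t-1}=g_t(\theta_t)-g_t(u_t)\in\{0,\pm\phi_t\}$. Since $-\delta_t$ is a subgradient of $b_t$ at $\theta_t=y_{t-1}+z_{t-1}$,
\[
b_t(y_{t-1})\ge b_t(\theta_t)+\ip{\delta_t}{z_{t-1}}.
\]
As $b_t\ge0$, we get $\ip{\delta_t}{z_{t-1}}_+\le b_t(y_{t-1})$. Now sum Lemma~\ref{lem:potential}(ii) with $(F,\delta,z)=(F_{t-1},\delta_t,z_{t-1})$, and apply Lemma~\ref{lem:anchor}. For all $t\le T$,
\begin{equation}\label{eq:total}
\Phi_t(F_t)+D\,\Move_t(z^*)\le1+72dDP.
\end{equation}
By Lemma~\ref{lem:chase} and $d\le D$, we have $\Move_T(z)\le1+72d^2P$. So $\Move_T(\theta)\le1+78d^2P$, and taking the infimum over $u$ proves the movement bound.

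For coverage, apply~\eqref{eq:total} to the sequence in~\eqref{eq:exists}. It gives $\Phi_t(F_t)\le73\kappa T^3$. Lemma~\ref{lem:potential}(iii) and $\|E_t\|\le\|F_t\|+D$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower2}}

Write $\bar\alpha=1-\alpha$, $R=D+D'$ and $\mathbf e=(1,0)$, and set
\[
b=\lfloor D/2\rfloor,\qquad N=\Big\lceil\frac{16R}{\bar\alpha D}\Big\rceil,\qquad a=\frac1{8N},\qquad\ell=\Big\lfloor\frac{R}{96NB}\Big\rfloor,\qquad\gamma=\frac{\bar\alpha\ell}{12R}\le\frac12.
\]
We have $N\le17R/(\bar\alpha D)$. If $C_\alpha$ is large enough, then $D/3\le b\le D-2$, $1\le\ell\le D$, and $\ell$ is of order $D/B$. We track $W=E+2R\mathbf e$, which always satisfies $\|W\|\le3R$ and $\ip{W}{\mathbf e}\ge R$.

The adversary keeps a center $c\in\R^2$, initially $0$. A \emph{tie} in direction $v$ is a round with feature $v$ and score $\frac12+\ip{c}{v}$. Time is divided into episodes. At the start of each, let $z$ be the method's most recent parameter minus $c$. Let $m$ be the distance the method moves during the episode, and let $\Delta$ be the change in $\|W\|^2$.

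\paragraph{Sideways episodes.} If $\|z\|\ge a$, choose a unit vector $v$ whose components along $W$ and perpendicular to $W$ have magnitudes $\gamma$ and $\sqrt{1-\gamma^2}$, with signs opposite to those of $z$. Then $\ip{v}{z}\le-\gamma a$ and $|\ip{v}{W}|\le3R\gamma$. Present $\ell$ ties in direction $v$.

The error changes by $\mu v$ for some $\mu\in\R$, so $\Delta\ge\mu^2-\bar\alpha\ell|\mu|/2$. If the method misses every round, then $\mu=\bar\alpha\ell$ and $\Delta\ge\bar\alpha^2\ell^2/2$. Otherwise $m\ge\gamma a$, and still $\Delta\ge-\bar\alpha^2\ell^2/16$. In both cases,
\[
\Delta\ge\bar\alpha^2\ell^2/2-12R\ell m/a.
\]

\paragraph{Pushes.} If $\|z\|<a$, present the feature $\mathbf e$ with score $\frac12+\ip{c}{\mathbf e}+2a$ until the method covers or $b$ rounds have passed. If it never covers, the push \emph{succeeds}. Then $\Delta\ge2\bar\alpha bR$, and we move $c$ to $c+2a\mathbf e$.

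If it covers on the $j$th round, the push \emph{fails}, and $m\ge a$. We then present $j'=\lceil\bar\alpha j/\alpha\rceil$ ties in direction $\mathbf e$. Over the episode the error changes by $\mu\mathbf e$, where $\mu\ge\bar\alpha(j-1)-\alpha-\alpha j'\ge-2$. So $\Delta\ge-12R\ge-12R\ell m/a$.

\medskip
Every episode lasts at most $D/\alpha$ rounds. We stop starting episodes when $N$ pushes have succeeded or fewer than $D/\alpha$ rounds remain, and fill the remainder with ties. The center travels at most $2aN=1/4$, so all scores lie in $[1/4,3/4]$.

\paragraph{The hindsight optimum.} In hindsight, move the center at the \emph{start} of each successful push, so that its rounds are ties too. On a tie, the parameter $c$ covers and $c-\tau\phi_t$ misses, for any $\tau>0$. On the first $j$ rounds of a failed push, both miss.

Set $p_t=1$ on those $j$ rounds, $p_t=\alpha-\bar\alpha j/j'\in[0,\alpha]$ on the following $j'$ rounds, and $p_t=\alpha$ elsewhere. The partial sums of $(p_t-\alpha)\phi_t$ have norm at most $b$. By Lemma~\ref{lem:round}, the sequence $u_t=c-\tau\hat p_t\phi_t$ has error at most $b+2\le D$. Letting $\tau\to0$ gives $\Opt_T\le1/4$, so the method moves at most $B$ in total.

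\paragraph{Counting.} Let $N_1$, $N_2$ and $N_3$ count the sideways episodes, successful pushes and failed pushes. Sum the bounds on $\Delta$, and use $12R\ell B/a\le R^2$ and $\|W\|^2\le9R^2$. This gives
\[
N_1\bar\alpha^2\ell^2/2+2N_2\bar\alpha bR\le10R^2.
\]
In particular $N_2\le15R/(\bar\alpha D)<N$, so the episodes stop only when time runs out. Also $N_3\le B/a=8NB$. Therefore
\[
T\le N_1\ell+(N_2+N_3+1)\frac D\alpha\le\frac{20R^2}{\bar\alpha^2\ell}+\frac{9NBD}{\alpha}\le C_\alpha\frac{BR^2}{D},
\]
where the last step uses $R\ge D$. \qed

\section{Discussion}

Stability in online conformal prediction does not require a model for the data. At the cost of a logarithmic factor in long-run coverage, a single threshold can be kept nearly as steady as hindsight allows. A constant-factor version holds for overlapping groups, and arbitrary features raise the cost to $\sqrt{DT}$.

Several limitations remain. The budget must be chosen by the user, since it expresses how much coverage error is tolerable. Stability does not by itself make prediction sets small, which still depends on the score. We have not optimized constants or tested the methods empirically. The method of Theorem~\ref{thm:features} needs the horizon, and we make no claim about its computational cost. Natural next questions are (1) whether a method as simple as that of Section~\ref{sec:method} works for groups; (2) what the optimal dependence on $d$, $n$ and $\kappa$ is; and (3) whether randomization can avoid the lower bounds when the data do not react to the predictions.

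\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{pid2023}
A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. In \emph{NeurIPS}, 2023.

\bibitem[Angelopoulos et~al.(2024)]{abb2024}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. arXiv:2402.01139, 2024.

\bibitem[Angelopoulos et~al.(2025)]{geq2025}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

\bibitem[Areces et~al.(2025)]{areces2025}
F.~Areces, C.~Mohri, T.~Hashimoto, and J.~Duchi. Online conformal prediction via online optimization. In \emph{ICML}, 2025.

\bibitem[Argue et~al.(2020)]{argue2020}
C.~J. Argue, A.~Gupta, G.~Guruganesh, and Z.~Tang. Chasing convex bodies with linear competitive ratio. In \emph{SODA}, 2020.

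\bibitem[B\'ar\'any and Grinberg(1981)]{barany1981}
I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41:1--9, 1981.

\bibitem[Bastani et~al.(2022)]{bastani2022}
O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.

\bibitem[Ben-Tal and Teboulle(1990)]{bental1990}
A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170, 1990.

\bibitem[Berbee(1979)]{berbee1979}
H.~C.~P. Berbee. \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, 1979.

\bibitem[Bhatnagar et~al.(2023)]{bhatnagar2023}
A.~Bhatnagar, H.~Wang, C.~Xiong, and Y.~Bai. Improved online conformal prediction via strongly adaptive online learning. arXiv:2302.07869, 2023.

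\bibitem[Bhattacharya et~al.(2023)]{bhattacharya2023}
S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak. Chasing positive bodies. arXiv:2304.01889, 2023.

\bibitem[Davies and Kovac(2001)]{davies2001}
P.~L. Davies and A.~Kovac. Local extremes, runs, strings and multiresolution. \emph{Annals of Statistics}, 29:1--65, 2001.

\bibitem[Feldman et~al.(2023)]{feldman2023}
S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano. Achieving risk control in online learning settings. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
I.~Gibbs and E.~J. Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem[Gibbs and Cand\`es(2024)]{gibbs2024}
I.~Gibbs and E.~J. Cand\`es. Conformal inference for online prediction with arbitrary distribution shifts. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Gui et~al.(2026)]{gui2026}
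Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Kesten(1958)]{kesten1958}
H.~Kesten. Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics}, 29:41--59, 1958.

\bibitem[Lechowicz et~al.(2024)]{lechowicz2024}
A.~Lechowicz, N.~Christianson, B.~Sun, N.~Bashir, M.~Hajiesmaili, A.~Wierman, and P.~Shenoy. Chasing convex functions with long-term constraints. arXiv:2402.14012, 2024.

\bibitem[Liang et~al.(2026a)]{liang2026a}
J.~Liang, Z.~Ren, and Y.~Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026a.

\bibitem[Liang et~al.(2026b)]{liang2026b}
J.~Liang, Z.~Ren, and Y.~Chen. Tradeoff between long-term and training-conditional coverage in online conformal prediction. arXiv:2612.42565, 2026b.

\bibitem[Liu et~al.(2026)]{liu2026}
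T.~Liu, E.~Dobriban, and F.~Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

\bibitem[Podkopaev et~al.(2024)]{podkopaev2024}
A.~Podkopaev, D.~Xu, and K.-C. Lee. Adaptive conformal inference by betting. In \emph{ICML}, 2024.

\bibitem[Ramalingam et~al.(2025)]{ramalingam2025}
R.~Ramalingam, S.~Kiyani, and A.~Roth. The relationship between no-regret learning and online conformal prediction. In \emph{ICML}, 2025.

\bibitem[Sellke(2020)]{sellke2020}
M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020. arXiv:1905.11968.

\bibitem[Spencer(1977)]{spencer1977}
J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\bibitem[Srinivas(2025)]{srinivas2025}
V.~Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

\bibitem[Taylor and Creelman(1967)]{taylor1967}
M.~M. Taylor and C.~D. Creelman. PEST: Efficient estimates on probability functions. \emph{Journal of the Acoustical Society of America}, 41:782--787, 1967.

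\bibitem[Zaffran et~al.(2022)]{zaffran2022}
M.~Zaffran, O.~F\'eron, Y.~Goude, J.~Josse, and A.~Dieuleveut. Adaptive conformal predictions for time series. In \emph{ICML}, 2022.

\end{thebibliography}

\appendix
\section{Additional proofs}

\subsection{Proofs of Corollaries~\ref{cor:dis} and~\ref{cor:drift}}\label{app:cor}

For Corollary~\ref{cor:dis}, the method uses the budget $2D$. Each interval counted by $\Swing_T(x')$ therefore has $|\sum g_t(x')|>4D$, while $|\sum g_t(u_t)|\le2D$. So $\Swing_T(x')\le\Dis_T(u,x')/(2D)$. The levels in $[0,1)$ within $1/T$ of $x$ have measure at least $1/T$, so by~\eqref{eq:master} one of them, $x'$, satisfies
\[
\Cross_T(q,x')\le\Dis_T(u,x')/D+5\log(4T).
\]
Split time into at most $\Cross_T(q,x')+1$ intervals on which $\one{q_t>x'}$ is constant. On each such interval $I$, the differences $g_t(q_t)-g_t(x')$ have one sign. By Theorem~\ref{thm:main}(a),
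\[
\sum_{t\in I}|g_t(q_t)-g_t(x')|=\Big|\sum_{t\in I}\{g_t(q_t)-g_t(x')\}\Big|\le\sum_{t\in I}|g_t(u_t)-g_t(x')|+2D+200D\log(2T).
\]
Sum over the intervals. Replacing $x'$ by $x$ changes each disagreement count by at most $n_T(x)$, which proves the corollary.

For the I.I.D.\ bound in Section~\ref{sec:stochastic}, let $D\ge2$ and use the truncated oracle of \citet{gui2026}. It plays $q^*$ unless its error $H$ has $|H|>D-1$, in which case it plays whichever of $0$ and $1$ reduces $|H|$. The expected increment of $H^2$ is at most $1$ on an ordinary round, and at most $1-2\min\{\alpha,1-\alpha\}(D-1)$ on a corrected round. So the expected number of corrected rounds is $O(T/D)$. A bounded density gives $\EE{n_T(q^*)}=O(1)$.

For Corollary~\ref{cor:drift}, the Azuma--Hoeffding inequality shows that $q^*$ violates~\eqref{eq:valid} at time $t$ with probability at most $2e^{-2D_t^2/t}=\delta^2/(2t^2)$. A union bound and Theorem~\ref{thm:main}(b) give the first claim. The Borel--Cantelli lemma and Theorem~\ref{thm:main}(c) give the second. \qed

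\subsection{Proof of Proposition~\ref{prop:iid}}

Let $f\le M$ be the density. The sum in the proposition equals $\int\Cross_T(q,x)f(x)\,\mathrm{d}x$. By~\eqref{eq:master} and Jensen's inequality, it is at most $2\int\Swing_T(x)f(x)\,\mathrm{d}x+5\log(4M)$.

Fix $x$ with $\mu=\Cov(x)-(1-\alpha)>0$, so that $g_t(x)$ has mean $-\mu$. The case $\mu<0$ is symmetric. Since the signs alternate, $\Swing_T(x)$ is at most one plus twice the number of its intervals with positive sum. We count those that end in $[n,2n)$, for $n$ a power of two.

Put $D=D_n$. Run $W_t=(W_{t-1}+g_t(x))_+$ from $W_0=0$, resetting it to $0$ whenever it exceeds $2D$. Every interval being counted contains a reset. Let $\psi(v)=(e^{\mu v}-1-\mu v)/\mu^2$, so that $\psi(v_+)\le\psi(v)$. Hoeffding's lemma gives $\mathbb{E}e^{\mu g_t(x)}\le1$, and hence $\mathbb{E}\psi(v+g_t(x))\le\psi(v)+1$. Each reset lowers $\psi(W)$ by at least $\psi(2D)\ge2D^2(1+\mu^2D^2/3)$. The expected number of resets by time $2n$ is therefore at most
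\[
\frac{n}{D^2(1+\mu^2D^2/3)}.
\]
When $x$ has density $f$, the value $\mu$ is uniform on an interval of length one. Integrating gives $O(n/D^3)=O(n^{1-3\beta})$, and summing over powers of two $n\le T$ proves the upper bound.

For the lower bound, let $n$ be a large power of two, put $D=D_{2n}$, and choose $x_\pm$ with $\Cov(x_\pm)=1-\alpha\pm1/D$. The range $[n,2n)$ contains order $n/D^2$ disjoint pairs of consecutive intervals of length $\lceil D^2\rceil$. By the Berry--Esseen theorem, with probability bounded away from zero, $g_t(x_+)$ sums to more than $2D$ on the first interval of a pair and $g_t(x_-)$ sums to less than $-2D$ on the second. Every valid sequence must then lie above $x_+$ at some time in the first, and below $x_-$ at some time in the second. Its coverage moves at least $2/D$ between these times. The expected total over $[n,2n)$ is at least of order $n/D^3$, and we sum over $n\le T/2$. \qed

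\subsection{Proof of Proposition~\ref{prop:stationary}}

We begin with an observation. On an ergodic sequence with a unique quantile, almost surely, any convergent threshold sequence with error $o(t)$ has limit $q^*$. Indeed, if the limit exceeded a rational $x>q^*$, the ergodic theorem would bound the long-run miscoverage by $1-\Cov(x)<\alpha$. The other direction is symmetric.

\paragraph{Part (a).} By this observation, Theorem~\ref{thm:main}(a), \eqref{eq:criterion} and Fubini's theorem, it suffices to show that $\sup_T\Swing_T(x)<\infty$ almost surely for each $x\ne q^*$. By symmetry take $x>q^*$, so that $g_t(x)$ has mean $-\mu<0$.

Divide time into consecutive blocks, where the block starting at $t$ has length $m=\lceil D_t/4\rceil$. For large $m$, cut the block into $2J$ pieces of length $p=\lfloor m/(2J)\rfloor$, with $J=\lceil\log^2m\rceil$, and a remainder of length below $2J$. By the coupling lemma of \citet{berbee1979}, the odd pieces agree with independent copies except with probability $J\,\mathrm{mix}(p)$, and likewise for the even pieces. By Hoeffding's inequality, both families have average at most $-\mu/2$, except with probability
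\[
2J\,\mathrm{mix}(p)+2e^{-J\mu^2/2}\le m^{-\gamma+o(1)}.
\]
Outside this event the block has a negative sum.

There are $O(n^{1-\beta})$ blocks starting in $[n,2n)$, and $n^{1-\beta(1+\gamma)+o(1)}$ is summable over powers of two. So almost surely all late blocks have negative sums. A late time interval ending at $t$ consists of whole blocks and at most two partial ones, and so has sum at most $2\lceil D_t/4\rceil\le2D_t$. Hence $\Swing_T(x)$ is bounded.

\paragraph{Part (b).} We first find a positive integer random variable $L$ with
\begin{equation}\label{eq:L}
\EE{L}<\infty,\qquad\sum_{r\geq1}\PP{L\ge KD_{2r}}=\infty\quad\textnormal{for every }K.
\end{equation}
If $D_t=t^\beta$ with $\beta(1+\gamma)\le1$, take $\PP{L\ge\ell}=\ell^{-1-\gamma}$. In general, choose increasing integers $k_j\ge2^{j+1}$ with $jD_{2k_j}\le2^{-j}k_j$. Let $L=\lceil jD_{2k_j}\rceil$ with probability $1/k_j$ for each $j\geq 1$, and $L=1$ otherwise. The mean is finite. For each $j\ge K$, the terms with $k_j/2<r\le k_j$ contribute at least $1/2$ to the series, so it diverges.

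For $r\in\mathbb Z$, let $L_r$ be copies of $L$ and let $V_r$ be uniform on $(0,1)$, all independent. Put
\[
M_t=\max\{V_r:r\le t<r+L_r\},\qquad S_t=G(M_t),
\]
where $G$ is the distribution function of $M_t$. The maximum is over a nonempty and almost surely finite set, so $G$ is continuous and $S_t$ is uniform. The sequence is a stationary function of I.I.D.\ variables, hence ergodic.

Resampling $(L_r,V_r)_{r\le0}$ gives a copy of $(S_t)_{t\ge k}$ that is independent of $(S_t)_{t\le0}$. The copy agrees with the original unless some original or resampled $L_r$ with $r\le0$ exceeds $k-r$. Therefore $\mathrm{mix}(k)\le2\sum_{\ell\ge k}\PP{L>\ell}$. This tends to zero, and is $O(k^{-\gamma})$ in the polynomial case.

Choose $v<1$ with $G(v)>1-\alpha/2$. By~\eqref{eq:L} and the second Borel--Cantelli lemma, almost surely, for every integer $K$ there are infinitely many $r$ with $V_r>v$ and $L_r\ge KD_{2r}$. Suppose that $u$ converges and has error at most $CD_t$ for all $t$. Its limit is $1-\alpha$, so for large such $r$ it misses each of the $\lceil KD_{2r}\rceil\le r$ rounds starting at $r$. Its error then rises by at least $(1-\alpha)KD_{2r}$ before time $2r$. This is impossible once $(1-\alpha)K>2C$. \qed

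\end{document}
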